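# Grazing Trajectories Identify Causal Effects in Hybrid Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-triggered intervention fires at the instant a unit's trajectory crosses a threshold. Data collected under such a rule have no overlap and no overshoot, and the firing time may be confounded with everything else about the unit. We ask what these data nevertheless reveal about other worlds when the dynamics are smooth but unknown. The answer depends on the order $p$ of contact between the trajectory and the trigger surface. Averaged over units with contact of order $p$, the $j$-th derivative of the outcome with respect to the firing time is identified if and only if $j<p$. This requires only treated units, and thresholds may be individual, unknown in advance, and confounded. The effect of firing at all is identified for even $p$, provided the units do not return to the threshold, and never for odd $p$. Each identified effect has minimax rate $n^{-(s-j)/(2s+p)}$ under smoothness $s$, with $j=0$ for the effect of firing. For ordinary grazing, the effect of a delay can be read from a curvature-weighted regression of outcome on crossing speed.

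## 1 Introduction

Many treatments begin when a monitored quantity reaches a limit. A city locks down when infections pass some level, and a patient starts a drug when symptoms become intolerable. Zane et al. (2025) give such interventions a counterfactual semantics. Each intervention transforms a hybrid dynamical system, and the resulting worlds share their random initial conditions and parameters.

In practice one often observes a single world, in which the rule is always enforced. That world looks uninformative about the others. Every unit that crosses the threshold is treated immediately, so no untreated unit is ever seen above it.

One feature of the semantics points to an exception. A trajectory can touch the trigger surface without crossing it. The underlying hybrid system then has a solution that jumps and a solution that flows, and Zane et al. select the one that flows. We ask whether data from the triggered world determine the outcome of the discarded solution, and what else they determine. The following example shows why there is something to find.

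**Example 1 (A Single Peak).** Let the signal minus its threshold be $X(t)=M-\frac12(t-\frac12)^2$, with $M$ random and small. A unit with $M>0$ fires at time $T=\frac12-\sqrt{2M}$, with crossing speed $V=\sqrt{2M}$. Suppose that firing at time $t$ produces the outcome $bt+\psi(M)$, where $\psi$ is an unknown smooth confounding term. The observed outcome is

$$\tfrac b2-bV+\psi(V^2/2).$$

The firing time is a function of the confounder. Yet the slope at $V=0$ is $-b$ for every $\psi$, because the firing time varies to first order in $V$ and the confounder only to second order.

In general, trajectories differ in shape, peak time and threshold, and their peaks are unobserved because treatment comes first. This paper treats the general case and makes three contributions.

1. It gives an exact criterion, in terms of contact order, for identifying the effects of firing and of firing time (theorem 1). Conversely, effects on units that cross transversally are unrestricted by the data (theorem 2).
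2. It gives estimators and matching minimax lower bounds for every case in which the criterion yields identification (theorem 3).
3. It gives a closed formula for the effect of a delay, illustrated on lockdowns with unknown, confounded thresholds (corollary 1).

## 2 Related Work

**In Causal Inference.** The closest work is that of Ghosh & Wager (2025), who extend regression discontinuity (Hahn et al., 2001) to dynamic threshold rules. They work in discrete time with a common cutoff, and require the running variable to have a conditional density at that cutoff given the history. Their comparison is between readings just below and just above the cutoff. Continuous monitoring removes the second group, and remark 1 shows that the derivative of the mean outcome with respect to the cutoff then ceases to be identified. Our results require no overshoot, and those on timing require no common cutoff.

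Other approaches to treatment timing assume sequential randomization (Ying et al., 2024) or mixed proportional hazards (Abbring & van den Berg, 2003). Our argument is closer in spirit to regression kink designs (Card et al., 2015), which exploit a singularity in a known assignment rule that smooth confounding cannot imitate. Here the dynamics create the singularity, and its running variable is hidden. As in Khan & Tamer (2010), identification rests on a thin set and estimation is slower than $n^{-1/2}$. We know of no earlier use of tangential contact to identify causal effects.

**In Dynamics and Statistics.** The square root in example 1 is the grazing singularity studied by Nordmark (1991). Lemma 2 iterates the classical transport equation for densities. Lemma 3 is a marked Rice formula (see Azaïs & Wschebor, 2009), which we prove in the form needed. Kac & Slepian (1959) showed that conditioning on a crossing depends on how the crossing is approached, and the same phenomenon makes curvature weights necessary in section 6. Our kernel and two-point arguments are standard (Tsybakov, 2009). The effect of a vanishing design density on regression rates was studied by Gaïffas (2005).

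## 3 Triggered Worlds and Their Records

Throughout, smooth means $C^\infty$. Dots and parenthesized superscripts denote time derivatives.

**Definition 1 (Smooth Triggered Model).** A model consists of the following.

- A latent vector $Z\in\mathbb R^d$ has a smooth density $\pi$ with compact support $\mathcal Z$. The initial condition $\xi$ and parameters $\theta$ are smooth functions of $Z$.
- The untreated system $\dot x=f(x,\theta)$ is smooth and forward complete on an open state space. Its solution is $\varphi(t,z)$.
- An instantaneous intervention has a smooth jump map and jump set $\{g(x,\theta)\ge0\}$, where $g$ is smooth and $\nabla_xg\ne0$ on $\{g=0\}$. An auxiliary flag allows it to fire only once.
- The outcome is a smooth function of the state at time $1$.

The *signal* is $X(t,z)=g(\varphi(t,z),\theta(z))$, and we assume $X(0,z)<0$ on $\mathcal Z$.

None of these components, including $d$, is known to the analyst. Under the flow-preferring semantics of Zane et al., the intervention fires at

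$$T=\inf\{t\ge0:X(t,Z)>0\}.$$

Let $Y(t,z)$ be the outcome in the twin world where the jump is instead applied at the fixed time $t\in[0,1]$. Let $Y_\varnothing(z)$ be the outcome without intervention. Both functions are smooth, by smooth dependence of flows on their data. We often suppress $z$.

**Definition 2 (Record).** A unit is *treated* if $T\le1$. Its record then consists of $T$, the path of $X$ on $[0,T]$, and $R=Y(T)+\varepsilon$. The record of an untreated unit consists of the path of $X$ on $[0,1]$ and $R=Y_\varnothing+\varepsilon$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $Z$.

Suppose $X(t)=I(t)-\gamma$, where $I$ is measured and $\gamma$ is an individual threshold. For a treated unit, $X(t)=I(t)-I(T)$. Treated records can therefore be formed without prior knowledge of anyone's threshold.

## 4 Contact Order Determines What Is Identified

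Fix $p\ge1$ and write

$$J=(X,\dot X,\dots,X^{(p-1)}),\qquad V=(\dot X,\dots,X^{(p-1)}).$$

A *contact of order $p$* is a point $(t,z)$ where $J=0$ and $X^{(p)}\ne0$. Order one is a transversal crossing, order two is a graze, and order three is a crossing through a stationary inflection.

We select first contacts of order $p$ with a *window*. This is a rule, chosen by the analyst, that computes a weight $A(t)\ge0$ from the path of $X$ on $[0,t]$. Let $\Sigma$ be the closure of $\{(t,z)\in[0,1]\times\mathcal Z:A(t,z)\ne0\}$, and let $\mathcal C=\Sigma\cap J^{-1}(0)$. We call a smooth function $H(t,z)$ *windowed* if it vanishes on $([0,1]\times\mathcal Z)\setminus\Sigma$.

**Assumption 1 (Regular Contact).** For some $\delta\in(0,\frac12)$ and some cube $U=(-r,r)^p$:

- **(W1)** $A$ is smooth in $(t,z)$ and vanishes for $t\notin[\delta,1-\delta]$.
- **(W2)** For $(t,z)\in\Sigma$, we have $X<0$ on $[0,t-\delta]$ and $(-1)^pX^{(p)}<0$ on $[t-\delta,t]$.
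- **(W3)** The differential of $J$ in $(t,z)$ has rank $p$ on $\Sigma\cap J^{-1}(\overline U)$, and $A\pi>0$ somewhere on $\mathcal C$.

Appendix A constructs windows that enforce (W1) and (W2), and gives models for every $p$. By compactness, the rank condition need only be checked on $\mathcal C$ if $r$ is then taken small. For $p=2$ it says that $\nabla_zX\neq0$ at a graze.

**Lemma 1 (Occupation Densities).** *Under assumption 1, for windowed $H$, the signed measure $E\mapsto\mathbb E\int_0^1H\,\mathbf 1\{J\in E\}\,dt$ has a smooth density $\langle H\rangle$ on a neighborhood of $\overline U$. Moreover $\langle A\rangle(0)>0$, and there is a probability measure $\nu$ on $\mathcal C\cap\{A>0\}$ such that, for all smooth $F$,*

$$\int F\,d\nu=\frac{\langle AF\rangle(0)}{\langle A\rangle(0)}.$$

Thus $\nu$ is the $A$-weighted law of a uniformly random time and a random unit, conditioned on $J=0$.

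**Definition 3 (Contact Effects).** The *firing effect* and the *timing effects* are

$$\tau_0=\int\big(Y(t,z)-Y_\varnothing(z)\big)\,d\nu,\qquad \tau_j=\int\partial_t^jY(t,z)\,d\nu\quad(j\ge1).$$

The derivatives hold the unit fixed and move only its firing time. In particular, $\tau_1$ is the average effect of a small delay. To identify $\tau_0$ we also need near misses to remain untreated.

**Assumption 2 (No Return).** The order $p$ is even, and for $(t,z)\in\Sigma\cap J^{-1}(\overline U)$ we have $X^{(p)}<0$ on $[t,t+\delta]$ and $X<0$ on $[t+\delta,1]$.

Under assumption 2, $\tau_0$ is the average difference between the jumping solution that the semantics discards and the flowing solution that it keeps.

Fix $p$ and the window rule. An effect is *identified* if it takes the same value in any two models that satisfy the stated assumptions and have the same law of records. It is *unrestricted* if, for every such model and every real number, some such model has the same law of records and that value of the effect.

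**Theorem 1 (Identification by Contact Order).** *Under assumption 1:*

1. *For $1\le j<p$, $\tau_j$ is identified, even from the conditional law of treated records alone.*
2. *For $j\ge p$, $\tau_j$ is unrestricted.*
3. *For even $p$, $\tau_0$ is identified under assumption 2. For odd $p$, $\tau_0$ is unrestricted.*

### 4.1 Why Tangency Helps

The proof is in appendix C and rests on two identities. Write $x=(x_0,\dots,x_{p-1})=(x_0,v)$ for a value of $J$. Give a multi-index $\alpha$ the weight $w(\alpha)=\sum_i(p-i)\alpha_i$. The first identity converts derivatives within a unit into derivatives across the population.

**Lemma 2 (Transport).** *For each $j\geq0$ there are windowed functions $B_{j,\alpha}$ such that, for all smooth $F$,*

$$\langle A\,\partial_t^jF\rangle(0)=\sum_{w(\alpha)\le j}\partial^\alpha\langle B_{j,\alpha}F\rangle(0).\tag{1}$$

*Here $B_{0,0}=A$, and each $B_{j,\alpha}$ is a model-independent polynomial in $A$, $X^{(p)}$ and their time derivatives.*

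The second identity says that treated units reveal these densities on part of the hyperplane $x_0=0$. Let $O=\{v:(-1)^{i+1}v_i>0\text{ for }1\le i<p\}$.

**Lemma 3 (First Crossings).** *Let $p\ge2$, let $H$ be windowed, and let $K$ be smooth with compact support in $O\cap(-r,r)^{p-1}$. Then*

$$\mathbb E\left[\mathbf 1\{T\le1\}\frac{K(V(T))\,H(T)}{\dot X(T)}\right]=\int K(v)\,\langle H\rangle(0,v)\,dv,\tag{2}$$

*where the ratio is zero when $K(V(T))=0$.*

Treated units therefore determine derivatives along the hyperplane. A derivative across it has weight $p$, so none appears in (1) when $j<p$.

### 4.2 Transversal Crossings Reveal Nothing

Let $\mathcal O$ be the set of $z$ with $X(0,z)<0$ whose signal either has no zero in $[0,1]$, or has its first zero in $(0,1)$ with $\dot X>0$ there. This excludes only units that first meet the threshold tangentially or exactly at the horizon.

**Theorem 2 (Arbitrary Effects Away from Tangency).** *Take any model, any compact $\mathcal K\subset\mathcal O$, and any smooth function $e(t,z)$. There is a model with the same law of records in which $Y(t,z)-Y_\varnothing(z)=e(t,z)$ for all $t\in[0,1]$ and $z\in\mathcal K$.*

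The proof is in appendix D. In the dosing and fishery examples of Zane et al., the signal has positive derivative before the first firing. Conclusions drawn there from a single enforced rule must rely on structure beyond smoothness.

**Remark 1 (Discrete Monitoring).** Adding $\lambda X$ to $Y$ changes no record, since $X(T)=0$. If the threshold were shifted by a small amount $c$, it would add $\lambda c$ to every treated outcome. Hence, when $\mathbb P(\max_{[0,1]}X=0)=0$, it changes the derivative of the mean outcome in $c$ by $\lambda\,\mathbb P(T\le1)$, provided that derivative exists.

If the trigger is checked only every $\Delta$ time units, the same perturbation changes outcomes by $O(\lambda\Delta)$. The Kullback–Leibler divergence between samples of size $n$ is then $O(n\lambda^2\Delta^2)$. Separating the two models through overshoot thus requires $n$ of order at least $\Delta^{-2}$, whereas theorem 1 holds at $\Delta=0$.

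## 5 Estimation at the Optimal Rate

Fix an identified case: either $1\le j<p$, or $j=0$ with assumption 2. Fix $s>j$ and put $\ell=\lceil s\rceil-1$. The $C^s(U)$ norm bounds derivatives through order $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

Every $\alpha$ in (1) now has $\alpha_0=0$ and $|\alpha|\le j\le\ell$, so we regard it as a multi-index in $v$. Choose a smooth kernel $K_\alpha$ supported in $\{v\in O:1\le|v_i|\le2\text{ for all }i\}$ with

$$\int K_\alpha(v)v^\beta\,dv=\alpha!\,\mathbf 1\{\beta=\alpha\}\qquad(|\beta|\le\ell).$$

A suitable polynomial times a bump function has these moments. For $0<h<\min(1,r/2)$, define

$$N_h=\mathbf 1\{T\le1\}\,\frac{R}{\dot X(T)}\sum_\alpha h^{1-p-|\alpha|}K_\alpha\!\left(\frac{V(T)}h\right)B_{j,\alpha}(T),$$

$$D_h=\mathbf 1\{T\le1\}\,\frac{A(T)}{\dot X(T)}\,h^{1-p}K_0\!\left(\frac{V(T)}h\right).$$

These are functions of the record, because all time derivatives at $T$ can be taken from the left.

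For $j=0$ we also use near misses. Choose a smooth $K^-$ supported in $[-2,-1]\times[-\frac12,\frac12]^{p-1}$ with $\int K^-(x)x^\beta dx=\mathbf 1\{\beta=0\}$ for $|\beta|\le\ell$. Set

$$N_h^-=\mathbf 1\{T>1\}\,R\int_0^1A(t)\,h^{-p}K^-\!\left(\frac{J(t)}h\right)dt.$$

For $j\ge1$, set $N_h^-=0$.

**Definition 4 (Model Class).** For fixed $\delta$, $r$ and $L$, let $\mathcal M$ consist of the models that satisfy assumption 1 (and assumption 2 if $j=0$) together with these bounds:

- The densities $\langle A\rangle$ and $\langle B_{j,\alpha}Y\rangle$, and $\langle AY_\varnothing\rangle$ if $j=0$, have $C^s(U)$ norm at most $L$.
- On $U$, we have $\langle A^2\rangle\le L$ and $\langle B_{j,\alpha}^2\rangle\le L$.
- On $[0,1]\times\mathcal Z$, we have $|Y|,|Y_\varnothing|\le L$. Also $\langle A\rangle(0)\ge1/L$.

By lemma 1, any model satisfying the assumptions meets all these bounds strictly once $L$ is large. With bars denoting averages over $n$ independent records, let

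$$\hat\tau_j=\frac{\overline{N_h}-\overline{N_h^-}}{\max(\overline{D_h},1/L)},\qquad h=n^{-1/(2s+p)}.$$

**Theorem 3 (Minimax Rate).** *Suppose some model in $\mathcal M$ meets the bounds of definition 4 strictly. There are constants $c,C>0$ such that, for all large $n$,*

$$c\,n^{-\frac{s-j}{2s+p}}\;\le\;\inf_{\tilde\tau}\sup_{\mathcal M}\mathbb E|\tilde\tau-\tau_j|\;\le\;\sup_{\mathcal M}\mathbb E|\hat\tau_j-\tau_j|\;\le\;C\,n^{-\frac{s-j}{2s+p}}.$$

*The lower bound also holds for estimators that know $X$ and $\pi$ and observe every unit's $Z$.*

The proof is in appendix E. The exponent does not depend on the number of hidden confounders, and observing them would not improve it. For a graze with $s=2$, the rates are $n^{-1/3}$ for firing and $n^{-1/6}$ for delay.

## 6 Case Study: Lockdowns with Unknown Thresholds

For $p=2$, write $\kappa=-\ddot X$ for the curvature of the signal. In conditional expectations below, $\kappa$ and $V$ are evaluated at $T$, among treated units with $A(T)>0$.

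**Corollary 1 (Regression on Crossing Speed).** *Suppose assumption 1 holds with $p=2$, and $A=1$ near $\mathcal C$. For small $v>0$, put*

$$\mu(v)=\frac{\mathbb E[\kappa R\mid V=v]}{\mathbb E[\kappa\mid V=v]}.$$

*Then*

$$\tau_1=-\,\mathbb E[\kappa\mid V=0^+]\;\mu'(0^+).\tag{3}$$

*The unweighted regression $\mathbb E[R\mid V=v]$ instead has slope at $0^+$ equal to*

$$-\int\frac{\dot Y}{\kappa}\,d\nu+\operatorname{Cov}_\nu\!\left(Y,\frac{\dot\kappa}{\kappa^2}\right).\tag{4}$$

The proof is in appendix F.

Consider regions whose untreated epidemics follow

$$\dot S=-\beta SI,\qquad\dot I=(\beta S-\varrho)I.$$

Each region locks down when $I$ exceeds its own threshold $\gamma$. The positive quantities $(S_0,I_0,\beta,\varrho,\gamma)$ and any further determinants of the outcome have an arbitrary smooth, compactly supported joint density. Regions with weak hospitals may, for example, choose low thresholds. Assume that $I_0<\gamma$ and that the untreated peak occurs in $(0,1)$ throughout the support. Assume also that the density is positive at some region whose peak equals its threshold.

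Here $X=I-\gamma$ and $\kappa=\beta^2SI^2-\dot I^2/I$. Every critical point of $I$ is a strict maximum, so the peak is unique. At a graze, the Jacobian of $J=(I-\gamma,\dot I)$ in $(\gamma,t)$ has determinant $\kappa=\beta\varrho\gamma^2>0$. By compactness, the window of appendix A can be chosen to equal $1$ near every graze, with assumptions 1 and 2 satisfied.

Formula (3) therefore recovers the effect of delaying lockdown in regions whose epidemics just reach their thresholds. It uses only regions that locked down, and it does not use the form of the differential equations.

The curvature weights cannot be dropped. At a graze $\dot\kappa=-\beta\gamma\kappa$, so $\dot\kappa/\kappa^2=-1/(\varrho\gamma)$. If lockdowns have no effect, (3) is zero, while the unweighted slope (4) equals $-\operatorname{Cov}_\nu(Y_\varnothing,1/(\varrho\gamma))$. Confounded thresholds would then produce a spurious timing effect.

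## 7 Limitations and Future Work

The identified effects concern units at tangential contact, just as regression discontinuity concerns units at a cutoff. Theorem 2 shows that reaching transversal crossers requires further assumptions.

Smoothness in $Z$ is a substantive condition. It excludes populations that sort themselves sharply according to whether they will graze. We also assume that the signal is observed exactly before firing. Noisy or sparse readings may change the rates, and signals with Brownian noise are outside the theory. Finally, our models fire once. For repeated firings, one would need to verify that the outcome depends smoothly on the first firing time near contact.

## 8 Conclusion

An always-enforced trigger supplies causal information at its tangencies. Contact of order $p$ identifies exactly the first $p-1$ average derivatives of the outcome in the firing time. Even-order contact without return also identifies the effect of firing. The trajectories that force a hybrid semantics to choose between jumping and flowing thus allow those two choices to be compared from data.

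## A Supplementary Constructions

**Windows.** Let $\Lambda>0$ bound $|\dot X|$ and $|X^{(p+1)}|$ on $[0,1]\times\mathcal Z$. Fix small $c,\delta>0$ and put $m=\min(\delta,c/\Lambda)$. Choose smooth nonnegative functions as follows:

- $a$ is supported in $[2\delta,1-\delta]$ and equals $1$ on $[3\delta,1-2\delta]$;
- $b$ vanishes on $(-\infty,-2c]$ and equals $1$ on $[-c,\infty)$;
- $\chi(0)=1$, and $\chi$ vanishes on $[m/2,\infty)$.

For $t$ in the support of $a$, set

$$A(t)=a(t)\,\chi\left(\int_0^{t-\delta}b(X(u))\,du+\int_{t-\delta}^tb\big((-1)^pX^{(p)}(u)\big)\,du\right),$$

and set $A(t)=0$ otherwise. This satisfies (W1). If an inequality in (W2) fails at $(t,z)$ with $t\ge2\delta$, one integrand equals $1$ on an interval of length $m$. Then $A$ vanishes near $(t,z)$, so $(t,z)\notin\Sigma$. This proves (W2).

Given a compact set of first contacts of order $p$ with times in $(0,1)$, choose $\delta$ and then $c$ small. Both integrals vanish near that set, so $A=1$ there.

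**Models of every order.** A chain of integrators generates

$$X(t,z)=(-1)^{p+1}(t-\tfrac12)^p+\sum_{i<p}z_i(t-\tfrac12)^i.$$

Let $\pi$ have small support with $\pi(0)>0$. Take $\delta=\frac14$, and let $A$ be a bump in time, supported in $[\frac38,\frac58]$ and positive at $\frac12$. The matrix $\partial J/\partial z$ is triangular and invertible. Assumption 1 holds, as does assumption 2 when $p$ is even.

**Observation 1 (Outcomes Can Be Prescribed).** *In any model, $(Y,Y_\varnothing)$ can be replaced by any smooth pair $(\tilde Y,\tilde Y_\varnothing)$ without changing $\pi$ or $X$.*

*Proof.* Append a clock, a constant copy of $Z$, and a register with zero derivative and initial value $\tilde Y_\varnothing(Z)$. Let a jump at time $t$ also write $\tilde Y(t,Z)$ to the register. Take the register as the outcome. ∎

Assumptions 1 and 2 do not involve outcomes, so such replacements preserve them.

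## B Proofs of Lemmas 1–3

**Proof of lemma 1.** By compactness, the rank condition holds on $\Sigma\cap J^{-1}(U')$ for an open cube $U'\supset\overline U$. The function $H\pi$ is smooth with compact support in $\Sigma\subset(0,1)\times\mathbb R^d$. By the coarea formula, the density on $U'$ is

$$\langle H\rangle(x)=\int_{\Sigma\cap\{J=x\}}\frac{H\pi}{\sqrt{\det(dJ\,dJ^{\mathsf T})}}\,d\mathrm{vol}.$$

Over a compact subset of $U'$, take a finite partition of unity subordinate to charts in which $J$ is a coordinate projection. Each term is the integral of a smooth compactly supported function over the remaining coordinates, so it is smooth in $x$. At $x=0$, the formula and (W3) give $\langle A\rangle(0)>0$ and define $\nu$. ∎

**Proof of lemma 2.** If $H$ is windowed, so is $\dot H$. For smooth $\psi$ compactly supported in $U$, integration by parts in time gives

$$\int\psi\,\langle\dot H\rangle\,dx=-\mathbb E\int_0^1H\sum_{i=0}^{p-1}X^{(i+1)}\,\partial_i\psi(J)\,dt.$$

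There are no boundary terms, by (W1). For $i\le p-2$, the factor $X^{(i+1)}$ is a coordinate of $J$. Expressing the right side through densities and integrating by parts in $x$ yields

$$\langle\dot H\rangle=\sum_{i=0}^{p-2}x_{i+1}\partial_i\langle H\rangle+\partial_{p-1}\langle X^{(p)}H\rangle\quad\text{on }U.$$

Put $H=BF$ with $B$ windowed, and apply $\partial^\alpha$ at $0$. With $e_i$ the coordinate multi-indices,

$$\begin{aligned}\partial^\alpha\langle B\dot F\rangle(0)={}&-\partial^\alpha\langle\dot BF\rangle(0)+\partial^{\alpha+e_{p-1}}\langle X^{(p)}BF\rangle(0)\\&+\sum_{i=0}^{p-2}\alpha_{i+1}\,\partial^{\alpha-e_{i+1}+e_i}\langle BF\rangle(0).\end{aligned}\tag{5}$$

Terms with $\alpha_{i+1}=0$ are absent. Every multi-index on the right has weight at most $w(\alpha)+1$.

Equation (1) is trivial for $j=0$. Given (1) for $j$, apply it to $\dot F$ and expand each term by (5). This proves (1) for $j+1$ and defines $B_{j+1,\alpha}$ in the stated form. ∎

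**Proof of lemma 3.** The function $Q=K(V)H/\dot X$, extended by zero, is smooth and windowed. Let $\rho_\epsilon\ge0$ be a smooth approximate identity supported in $[-\epsilon,\epsilon]$, with distribution function $P_\epsilon$. For $\epsilon<r$,

$$\int\rho_\epsilon(x_0)K(v)\langle H\rangle(x_0,v)\,dx=\mathbb E\int_0^1\rho_\epsilon(X)\,\dot X\,Q\,dt.$$

The left side tends to the right side of (2).

For fixed $z$, the zeros of $X$ in the support of $Q(\cdot,z)$ are simple upcrossings, so there are finitely many. The inner integral therefore tends to the sum of $Q$ over these zeros. It also equals $-\int_0^1P_\epsilon(X)\dot Q\,dt$, which is bounded uniformly in $\epsilon$ and $z\in\mathcal Z$. Dominated convergence applies.

It remains to show that any zero $t$ with $Q(t)\ne0$ equals $T$. At such a zero, $(t,z)\in\Sigma$ and $v=V(t)\in O$. For $0<u\le\delta$, Taylor's theorem gives some $\zeta\in[t-u,t]$ with

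$$X(t-u)=\sum_{i=1}^{p-1}v_i\frac{(-u)^i}{i!}+X^{(p)}(\zeta)\frac{(-u)^p}{p!}.$$

Every term is negative, by the definition of $O$ and (W2). Also $X<0$ on $[0,t-\delta]$ and $\dot X(t)>0$. Hence $t=T$. Since $X(T)=0$ whenever $T\le1$, the sum over zeros equals $\mathbf 1\{T\le1\}Q(T)$. ∎

## C Proof of Theorem 1

**Identified cases.** Here $p\geq2$ and $j<p$, so every $\alpha$ in (1) has $\alpha_0=0$. Fix $s>j$ and use the statistics of section 5. The noise is independent and centered. By lemma 3, the $\alpha$-th summand of $N_h$ has mean

$$h^{-|\alpha|}\int K_\alpha(v)\,\langle B_{j,\alpha}Y\rangle(0,hv)\,dv=\partial^\alpha\langle B_{j,\alpha}Y\rangle(0)+O(h^{s-|\alpha|}),$$

where we used Taylor's theorem and the moment conditions. Summing by lemma 2, and treating $D_h$ in the same way, gives

$$\mathbb EN_h=\langle A\,\partial_t^jY\rangle(0)+O(h^{s-j}),\qquad\mathbb ED_h=\langle A\rangle(0)+O(h^s).\tag{6}$$

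For $j\ge1$, it follows that $\tau_j=\lim_{h\to0}\mathbb EN_h/\mathbb ED_h$. Both statistics vanish on untreated units, so conditioning on treatment leaves the ratio unchanged. This proves part 1.

Now let $j=0$ and suppose assumption 2 holds. If $A(t)K^-(J(t)/h)\ne0$, then $X(t)\le-h$ and $|X^{(i)}(t)|\le h/2$ for $1\le i<p$. Since $p$ is even and $X^{(p)}<0$ on $[t-\delta,t+\delta]$, Taylor's theorem gives

$$X(t+u)\le-h+\frac h2\sum_{i\ge1}\frac{|u|^i}{i!}<0\qquad(|u|\le\delta).$$

By (W2) and assumption 2, $X$ is negative on the rest of $[0,1]$. The unit is therefore untreated, and

$$N_h^-=(Y_\varnothing+\varepsilon)\int_0^1A\,h^{-p}K^-(J/h)\,dt\tag{7}$$

holds for every unit. Consequently

$$\mathbb EN_h^-=\int K^-(x)\,\langle AY_\varnothing\rangle(hx)\,dx=\langle AY_\varnothing\rangle(0)+O(h^s).\tag{8}$$

Thus $\tau_0=\lim_{h\to0}(\mathbb EN_h-\mathbb EN_h^-)/\mathbb ED_h$ is identified.

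**Timing effects with $j\ge p$.** Using observation 1, add $\lambda X\,(X^{(p-1)})^{j-p}$ to $Y$. No record changes, because $X(T)=0$. At a point of $\mathcal C$, put $k=X^{(p)}(t)$. Then

$$X(t+u)=ku^p/p!+O(u^{p+1}),\qquad X^{(p-1)}(t+u)=ku+O(u^2).$$

Hence $\tau_j$ changes by $\lambda\frac{j!}{p!}\int(X^{(p)})^{j-p+1}d\nu$. By (W2), $X^{(p)}$ has a fixed nonzero sign on $\mathcal C$, so the integral is nonzero. Varying $\lambda$ proves part 2.

**The firing effect for odd $p$.** On $\mathcal C$ we now have $X^{(p)}>0$, so the signal is positive immediately after contact. The projection of $\mathcal C$ to $\mathbb R^d$ is thus a compact subset of the open set

$$\{z:X(u,z)>0\text{ for some }u\in(0,1)\},$$

all of whose members are treated. Choose a smooth $\chi(z)$ supported in this open set and equal to $1$ on the projection. Adding $\lambda\chi$ to $Y_\varnothing$ changes no record and changes $\tau_0$ by $-\lambda$. ∎

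## D Proof of Theorem 2

The set $\mathcal O$ is the disjoint union of two open sets. On the first, $X<0$ throughout $[0,1]$. On the second, the first zero is transversal and lies in $(0,1)$, so $T$ is smooth in $z$ by the implicit function theorem. Define a smooth function $q$ on $\mathcal O$ by

$$q(z)=\begin{cases}Y_\varnothing(z)&\text{on the first set},\\ Y(T(z),z)-e(T(z),z)&\text{on the second}.\end{cases}$$

Choose a smooth $\chi(z)$ with compact support in $\mathcal O$ and $\chi=1$ on $\mathcal K$. Apply observation 1 with

$$\tilde Y_\varnothing=(1-\chi)Y_\varnothing+\chi q,\qquad\tilde Y=(1-\chi)Y+\chi\,(q+e).$$

For untreated units $\tilde Y_\varnothing=Y_\varnothing$, and for treated units $\tilde Y(T)=Y(T)$. The records are unchanged, and $\tilde Y-\tilde Y_\varnothing=e$ on $[0,1]\times\mathcal K$. ∎

## E Proof of Theorem 3

### E.1 Upper Bound

The remainders in (6) and (8) are uniform over $\mathcal M$, by the Hölder bounds.

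On the support of $K_\alpha(V/h)$ we have $\dot X\ge h$. Apply lemma 3 with kernel $K_\alpha(\cdot/h)^2$ and $H=B_{j,\alpha}^2$. The second moment of the $\alpha$-th summand of $N_h$ is then at most

$$(L^2+\sigma^2)\,h^{2-2p-2|\alpha|}\,h^{-1}\int K_\alpha(v/h)^2\,\langle B_{j,\alpha}^2\rangle(0,v)\,dv\le Ch^{-p-2|\alpha|}.$$

Hence $\mathbb EN_h^2\le Ch^{-p-2j}$, and likewise $\mathbb ED_h^2\le Ch^{-p}$. For $j=0$, equation (7) and Cauchy–Schwarz in time give

$$\mathbb E(N_h^-)^2\le(L^2+\sigma^2)\,h^{-2p}\int K^-(x/h)^2\,\langle A^2\rangle(x)\,dx\le Ch^{-p}.$$

The numerator and denominator of $\hat\tau_j$ therefore have mean absolute errors at most

$$C\big(h^{s-j}+n^{-1/2}h^{-p/2-j}\big).$$

Truncating the denominator at $1/L$ cannot increase its error, since $\langle A\rangle(0)\ge1/L$. The true numerator is bounded uniformly over $\mathcal M$, by (1) and definition 4. The same error bound thus holds for the ratio, with a larger constant. Taking $h=n^{-1/(2s+p)}$ gives the stated rate. ∎

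### E.2 Lower Bound

Fix a model that meets the bounds of definition 4 strictly. Choose a smooth $\Phi$ supported in $[-1,1]^{p-1}$ and equal to $v_{p-1}^j/j!$ near $0$. By observation 1, there is a second model with the same $\pi$, $X$ and $Y_\varnothing$, and with

$$\tilde Y=Y+\eta\,h^sA\,\Phi(V/h).$$

*Membership.* We have

$$\langle B_{j,\alpha}(\tilde Y-Y)\rangle(x)=\eta\,h^s\Phi(v/h)\,\langle B_{j,\alpha}A\rangle(x).$$

Its $C^s(U)$ norm is at most $C\eta$, uniformly for $h\le1$. Also $|\tilde Y-Y|\le C\eta$ on $[0,1]\times\mathcal Z$. For a small fixed $\eta>0$, the second model belongs to $\mathcal M$.

*Separation.* Near $\mathcal C$, the perturbation equals $\eta h^{s-j}A\,(X^{(p-1)})^j/j!$. Since $X^{(p-1)}=0$ on $\mathcal C$, the two values of $\tau_j$ differ by

$$\eta\,h^{s-j}\int A\,(X^{(p)})^j\,d\nu.$$

The integral is a nonzero constant, by (W2) and lemma 1.

*Information.* The outcomes differ only on the event

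$$E_h=\{T\le1,\ (T,Z)\in\Sigma,\ \|V(T)\|_\infty\le h\}.$$

We claim that $\mathbb P(E_h)\le Ch^p$. Choose a compact neighborhood $\mathcal W$ of $\mathcal C$ in $(0,1)\times\mathbb R^d$ on which $dJ$ has rank $p$. As in lemma 1, the image under $J$ of $\mathbf 1_{\mathcal W}\,\pi\,dt\,dz$ has a bounded density.

For small $h$, compactness shows that on $E_h$ all points $(t,Z)$ with $T\le t\le T+h$ lie in $\mathcal W$. At these points $\|V\|_\infty\le Ch$, since $\dot V$ is bounded. Because $X(T)=0$ and $|\dot X|\le Ch$, they also satisfy $|X|\le Ch^2$. Thus on $E_h$, the path of $J$ spends time at least $h$ in a box of volume $Ch^{p+1}$, while $(t,Z)\in\mathcal W$. Taking expectations gives $h\,\mathbb P(E_h)\le Ch^{p+1}$, which proves the claim.

Given the latent vectors, the outcomes in both models are independent Gaussians of variance $\sigma^2$. Even when those vectors are revealed, the Kullback–Leibler divergence between the samples is at most

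$$\frac{n}{2\sigma^2}\,C\eta^2h^{2s}\,\mathbb P(E_h)\le C'nh^{2s+p}.$$

For $h=n^{-1/(2s+p)}$, this is at most $C'$. By the two-point inequality (Tsybakov, 2009, Theorem 2.2), every estimator then has mean absolute error at least $e^{-C'}/8$ times the separation in one of the two models. The separation has order $n^{-(s-j)/(2s+p)}$. ∎

## F Proof of Corollary 1

Shrink $r$ so that $A=1$ near $\Sigma\cap J^{-1}(\overline U)$. By lemma 3, for $0<v<r$, the speed of treated units with $A(T)>0$ has subdensity $v\,\langle A\rangle(0,v)$. The same lemma gives, for smooth $F$, the continuous version

$$\mathbb E[F(T)\mid V=v]=\frac{\langle AF\rangle(0,v)}{\langle A\rangle(0,v)}.$$

Since $\dot A=0$ near $\mathcal C$, equation (5) with $\alpha=0$ reads

$$\langle A\dot F\rangle(0)=-\partial_1\langle\kappa AF\rangle(0).\tag{9}$$

Taking $F=1$ gives $\partial_1\langle\kappa A\rangle(0)=0$. Now $\mu(v)=\langle\kappa AY\rangle(0,v)/\langle\kappa A\rangle(0,v)$, so taking $F=Y$ gives

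$$\mu'(0^+)=-\frac{\langle A\dot Y\rangle(0)}{\langle\kappa A\rangle(0)}=-\frac{\tau_1}{\mathbb E[\kappa\mid V=0^+]}.$$

This is (3).

By (W2), $\kappa>0$ on $\Sigma$, so we may apply (9) to smooth extensions of $Y/\kappa$ and $1/\kappa$. This gives

$$\frac{\partial_1\langle AY\rangle(0)}{\langle A\rangle(0)}=\int\left(\frac{Y\dot\kappa}{\kappa^2}-\frac{\dot Y}\kappa\right)d\nu,\qquad\frac{\partial_1\langle A\rangle(0)}{\langle A\rangle(0)}=\int\frac{\dot\kappa}{\kappa^2}\,d\nu.$$

The quotient rule applied to $\langle AY\rangle(0,v)/\langle A\rangle(0,v)$ yields (4). ∎
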